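\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Jamming aided Attacks on DC State Estimation:\\
A Short Proof of the Three-Interval Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adversary can mislead a power grid's state estimator by injecting data into insecure measurements and jamming secure or insecure ones. Deka, Baldick and Vishwanath showed that the costs of these actions split into three intervals, each with its own graph-cut design for the optimal `detectable' attack. This paper gives a short, self-contained proof of that result. The setting is that of their optimization problems: noise-free DC flow and phase angle measurements, and an estimator that discards as few of them as possible. Secure jamming costs at least as much as insecure jamming and at most as much as injection. A double count reduces arbitrary attacks to attacks on one cut. On a cut, the cost is linear in the numbers of secure and insecure edges left untouched, and one inequality minimizes it in all three intervals. The optimal `hidden' attack is a special case. Zero jamming cost is also covered, provided ties are broken in favor of smaller cuts.
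\end{abstract}

\section{Introduction}
Grid operators estimate bus phase angles from remote meters and discard readings that do not fit the rest. Liu, Ning and Reiter \cite{hidden} showed that coordinated injections can shift the estimate without creating any misfit. Such attacks are called `hidden', and references \cite{hendrickx,deka} construct the sparsest ones from minimum cuts. A `detectable' attack does create a misfit, but leads the estimator to blame correct readings. This idea appears in \cite{frame}, and \cite{isgt} relates it to cuts with a majority of insecure edges.

Jamming lets the adversary suppress a reading instead of altering it. Reference \cite{sgc} allows jamming of insecure measurements and finds two cost intervals with different optimal `detectable' attacks. Deka, Baldick and Vishwanath \cite{source} allow jamming of secure measurements as well and call the resulting attacks `generalized'. Their main result \cite[Theorems 5--7]{source} is a design with three cost intervals. Later work \cite{pan} treats `hidden' attacks that combine both actions for more general sets of meters.

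The derivation in \cite{source}, the only one we know, has three layers. The first is a reduction of `detectable' attacks to cuts, stated without proof in \cite{isgt,source}. The second is the two-interval theorem of \cite{sgc}, which optimizes the number of jammed insecure edges in a cost with floor and parity terms. The third optimizes the number of jammed secure edges, separately in each interval.

\textit{\textbf{We count the edges that the adversary leaves untouched, rather than those that it jams.}} The cost then becomes linear, and the whole proof consists of two lemmas:
\begin{itemize}
\item Lemma~\ref{lem:cut} proves the reduction to cuts, including observability;
\item Lemma~\ref{lem:cost} replaces the second and third layers by one inequality, valid in all three intervals.
\end{itemize}
No earlier result is used, but several ideas are borrowed. The majority condition is that of \cite{frame,isgt,sgc} and is familiar from decoding with errors and erasures. Shrinking a cut to restore observability follows the proof of \cite[Theorem 2]{isgt}. Summing the cuts around the parts of a partition is standard; see, for example, \cite{dahlhaus}. The trade of one injection for two jams is used in \cite{sgc,source} to explain the cost thresholds, and our cost formula is an exact account of it.

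Section~\ref{sec:model} fixes the model. Section~\ref{sec:cuts} passes to cuts, and Section~\ref{sec:design} derives the optimal attacks. Section~\ref{sec:conclusion} concludes.

\section{Estimator and Adversary Models}
\label{sec:model}
\textbf{Measurements:} We use the DC model of \cite{source}, with meters on line flows and bus phase angles. A phase angle is treated as a flow to a reference bus. The measurements are then the edges of a loopless multigraph $G$ on the buses, and in state $x$ the edge $e=(v,w)$ reads
\[
(Hx)(e)=B_e\,(x(v)-x(w)),\qquad B_e\neq0 .
\]
States that differ by a constant are identified. A set of measurements makes the system \emph{observable} when it connects all nodes, and we assume that $G$ is connected. As in Problems (H-I) and (D-I) of \cite{source}, noise is left out: readings pass the bad-data test when some state fits all of them.

\textbf{Adversary:} Let $S$ and $S^c$ be the sets of secure and insecure edges. An attack adds to the readings a vector $a$ with support $I\subseteq S^c$, and jams a set $J$ disjoint from $I$. All other edges are \emph{untouched}. Jamming costs $\alpha$ per insecure edge and $\beta$ per secure edge, and injection costs $p$ per edge. These are $p_J^{S^c}$, $p_J^S$ and $p_I$ in \cite{source}, and as there we assume
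\begin{equation}\label{eq:order}
0\le\alpha\le\beta\le p .
\end{equation}

\textbf{Bad-Data Removal:} Let $x$ be the true state. The received readings that do not fit the candidate $x+c$ form the set
\[
R(c)=\{e\notin J:\ a(e)\neq(Hc)(e)\}.
\]
In particular $R(0)=I$. The estimator discards as few readings as possible, so it minimizes $|R(c)|$.

If $G-J$ is connected, this removal preserves observability. Otherwise some edge of $R(c)$ would join two components of $G-J-R(c)$. Adding a suitable constant to $c$ on one of them would fit that edge and keep all fitted edges fitted, contradicting minimality.

\begin{definition}
An attack is a feasible \textbf{`detectable' attack} if $G-J$ is connected and $|R(c)|<|I|$ for some $c$. It is a feasible \textbf{`hidden' attack} if, moreover, $c$ can be chosen with $R(c)=\emptyset$. A feasible attack of least cost within its type is \textbf{optimal}.
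\end{definition}

This is the criterion of \cite[Section III-A]{source}: the test is passed, with observability intact, after fewer than $|I|$ removals. A tie with the true state is not a success. `Hidden' attacks count as `detectable' attacks in which nothing is removed, as they do in \cite[Theorem 7]{source}.

\section{From Data Attacks to Graph Cuts}
\label{sec:cuts}
For a node set $X$, the cut $\delta(X)$ is the set of edges with exactly one end in $X$. A \emph{majority attack} on $C=\delta(X)$ is an attack with $I,J\subseteq C$ and
\[
|I|>|C\setminus(I\cup J)|,
\]
whose injected values are $a(e)=(H\mathbf 1_X)(e)\neq0$ for $e\in I$. It is \emph{full} if $I\cup J=C$. Full majority attacks exist whenever $S^c\neq\emptyset$: inject into an insecure edge and jam the other edges at one of its ends.

\begin{lemma}\label{lem:cut}
Take a cheapest majority attack over all cuts $C$; if $\alpha=0$, take among these one with $|C|$ least. It is an optimal `detectable' attack. The same choice among full majority attacks gives an optimal `hidden' attack.
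\end{lemma}
\begin{proof}
\emph{No feasible attack is cheaper.} Consider any attack and any $c$ with $|R(c)|<|I|$. Give injected, jammed and untouched edges the scores $1$, $0$ and $-1$, and write $\sigma(F)$ for the total score of an edge set $F$. Let $D$ be the support of $Hc$. The set $R(c)$ contains the injected edges outside $D$ and the untouched edges inside $D$. Hence
\[
\sigma(D)=|I|-|I\setminus D|-|D\setminus(I\cup J)|\ge|I|-|R(c)|>0 .
\]
Partition the nodes into sets $X_1,\dots,X_q$ according to the value of $c$. Each edge of $D$ lies in exactly two of the cuts $\delta(X_t)$, and other edges lie in none. Thus
\[
\textstyle\sum_t\sigma(\delta(X_t))=2\sigma(D)>0,
\]
and some $C=\delta(X_t)$ has positive score. The sets $I\cap C$ and $J\cap C$ define a majority attack of no greater cost. If $R(c)=\emptyset$, then $D$ has no untouched edge, so this attack is full.

\emph{The chosen attack is feasible.} Let its cut be $C=\delta(X)$. The set $R(\mathbf 1_X)=C\setminus(I\cup J)$ is smaller than $I$, and is empty if the attack is full. Suppose that $G-J$ is disconnected, and let $K$ be the node set of a component. Then $\emptyset\neq\delta(K)\subseteq J\subseteq C$, so the symmetric difference of $X$ and $K$ defines the cut
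\[
\delta(X\triangle K)=C\setminus\delta(K).
\]
Only jammed edges have left the cut. Ceasing to jam them gives a majority attack on a smaller cut, cheaper by at least $\alpha$, and full if the chosen attack was full. This contradicts the choice.
\end{proof}

\section{Optimal Generalized Attacks}
\label{sec:design}
\subsection{Attacks on One Cut}
Fix a cut $C$ with $s$ secure and $u$ insecure edges. A majority attack requires $u\ge1$. Suppose it leaves $k$ secure and $l$ insecure edges of $C$ untouched and injects into $i$ edges. The constraints on these non-negative integers are $k\le s$ and $k+l+1\le i\le u-l$. The pairs $(k,l)$ that can occur are therefore those with
\begin{equation}\label{eq:range}
k\le s,\qquad k+2l\le u-1 .
\end{equation}
The cost is $\beta(s-k)+\alpha(u-l-i)+pi$. As $p\ge\alpha$, it is least at $i=k+l+1$, where it equals
\begin{equation}\label{eq:cost}
(\beta s+\alpha u+p-\alpha)-\mu k-\nu l,
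\end{equation}
with
\[
\mu=\alpha+\beta-p\ \ge\ \nu=2\alpha-p .
\]
In words, each untouched edge spares two jams and needs one more injection. The three cost intervals of \cite{source} are the three possible sign patterns of the savings $\mu$ and $\nu$:

\smallskip\noindent
\textbf{Interval I:} $0\le\nu\le\mu$, that is, $\alpha\ge p/2$.\\
\textbf{Interval II:} $\nu<0\le\mu$, that is, $\alpha<p/2$ and $\alpha+\beta\ge p$.\\
\textbf{Interval III:} $\nu\le\mu<0$, that is, $\alpha+\beta<p$.

\smallskip\noindent
The further conditions listed in \cite{source}, $\beta\ge p/2$ in Interval I and $\alpha<p/2$ in Interval III, follow from $\alpha\le\beta$.

\begin{lemma}\label{lem:cost}
Let $\bar k=\min\{s,u-1\}$ and $\bar l=\lfloor(u-1-\bar k)/2\rfloor$. Subject to \eqref{eq:range}, the cost \eqref{eq:cost} is minimized by $(\bar k,\bar l)$ in Interval I, by $(\bar k,0)$ in Interval II, and by $(0,0)$ in Interval III.
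\end{lemma}
\begin{proof}
By \eqref{eq:range}, $k\le\bar k$ and $2(k+l)\le\bar k+u-1$, so $k+l\le\bar k+\bar l$. Writing $t^+=\max\{t,0\}$, we get
\[
\mu k+\nu l\le(\mu^+-\nu^+)k+\nu^+(k+l)\le\mu^+\bar k+\nu^+\bar l .
\]
The stated pairs satisfy \eqref{eq:range} and give equality.
\end{proof}

\subsection{`Detectable' and `Hidden' Designs}
Writing out these minimizers gives the five cut problems of \cite{source}, collected in Table~\ref{tab}. Part 1 below is Theorems 5--7 of that paper, and Part 2 is its Theorem 4.

\begin{table*}[t]
\centering
\caption{Each problem finds an eligible cut $C$ of minimum weight and attacks it as shown; $C$ has $s$ secure and $u$ insecure edges}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|l|}
\hline
Problem & Eligible cuts & Secure weight & Insecure weight & Insecure edges injected & Edges of $C$ jammed\\
\hline
I-A & $s<u$ & $1$ & $1$ & $\lfloor(|C|+1)/2\rfloor$ & one insecure edge if $|C|$ is even, else none\\
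II-A & $s<u$ & $p-\alpha$ & $\alpha$ & $s+1$ & all other insecure edges\\
I-B, II-B & $s\ge u\ge1$ & $\beta$ & $p-\beta$ & $u$ & $s-u+1$ secure edges\\
III & $u\ge1$ & $\beta$ & $\alpha$ & $1$ & all other edges\\
\hline
\end{tabular}
\end{table*}

\begin{theorem}\label{thm:main}
Consider the model of Section~\ref{sec:model}, with costs satisfying \eqref{eq:order} and with $S^c\neq\emptyset$. Break ties arbitrarily if $\alpha>0$, and in favor of cuts with fewer edges if $\alpha=0$.
\begin{enumerate}
\item An optimal `detectable' attack is given by the cheaper of the attacks from Problems I-A and I-B in Interval I, by the cheaper of those from Problems II-A and II-B in Interval II, and by Problem III in Interval III. A problem with no eligible cut is skipped.
\item In every interval, Problem III gives an optimal `hidden' attack.
\end{enumerate}
\end{theorem}
\begin{proof}
If $s<u$ then $\bar k=s$. If $s\ge u\ge1$ then $(\bar k,\bar l)=(u-1,0)$. With $i=k+l+1$, the minimizers of Lemma~\ref{lem:cost} are thus the attacks in Table~\ref{tab}, and \eqref{eq:cost} gives their costs:
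\begin{center}
\begin{tabular}{lll}
Problem & $(k,l)$ & Cost\\
\hline
II-A & $(s,0)$ & $(p-\alpha)s+\alpha u+(p-\alpha)$\\
I-B, II-B & $(u-1,0)$ & $\beta s+(p-\beta)u+\beta$\\
III & $(0,0)$ & $\beta s+\alpha u+(p-\alpha)$
\end{tabular}
\end{center}
Each of these is the weight of the cut plus a constant. In Problem I-A the minimizer is $(s,\bar l)$. It injects into $s+\bar l+1=\lfloor(|C|+1)/2\rfloor$ edges and leaves one fewer untouched, so it jams one insecure edge if $|C|$ is even and none otherwise. Its cost for $|C|=1,2,3,4,\dots$ is $p,\,p+\alpha,\,2p,\,2p+\alpha,\dots$, which is non-decreasing.

Each problem therefore returns a cheapest majority attack over its eligible cuts, and one with $|C|$ least when $\alpha=0$. The problems of an interval together cover all cuts with $u\ge1$, so Lemma~\ref{lem:cut} gives Part 1. Full majority attacks are those with $(k,l)=(0,0)$. Problem III returns a cheapest one in every interval, and Lemma~\ref{lem:cut} gives Part 2.
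\end{proof}

Three observations complete the comparison with earlier work.
\begin{enumerate}
\item \emph{Protection.} By Part 2, feasible attacks of both types exist as soon as one measurement is insecure, however many secure ones are added. This is \cite[Theorem 8]{source}.
\item \emph{No secure jamming.} The proof of Lemma~\ref{lem:cut} never jams a new edge, so it also applies when secure edges cannot be jammed. Then $k=s<u$, and by \eqref{eq:cost} the best $l$ is $\bar l$ if $\nu\ge0$ and $0$ otherwise. These are Problems I-A and II-A. The two-interval theorem of \cite{sgc}, which is an input to \cite{source}, is thus a by-product here.
\item \emph{Free jamming.} Ties are not discussed in \cite{source}, but some rule is needed when $\alpha=0$. If $G$ is a cycle of four insecure edges, the cut containing all four has weight $0$ in Problem III. Jamming three of them destroys observability.
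\end{enumerate}

\section{Conclusion}
\label{sec:conclusion}
We have reproved the optimal `hidden' and `detectable' generalized attack designs of \cite{source}, starting from the noise-free estimator with minimum bad-data removal. In every feasible attack, injected edges outnumber untouched ones on some cut. On a cut, each untouched edge changes the least cost by one of two constants, and the signs of these constants determine the three intervals. We have not addressed the complexity of solving the resulting cut problems.

\end{document}
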